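# Safe Information at a Fixed Price: Exact Guarantees for Signal-Agnostic Tolls in Bayesian Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tolls that are optimally recomputed after every public signal ensure that information never increases expected congestion. We determine what can be ensured by tolls that are posted once and never react to the signal. We consider nonatomic routing on arbitrary networks, with a common value of time, subsidies allowed, and polynomial latencies of degree at most $D\ge1$ with nonnegative coefficients. Only the coefficients whose degrees lie in a nonempty set $\mathcal U$ are uncertain. A fixed toll that makes all information harmless exists in every such game if and only if $\mathcal U=\{D\}$ or $\mathcal U=\{D-1\}$. For general $\mathcal U$, we find the smallest worst-case ratio of informed cost to optimal uninformed cost that one fixed toll can guarantee against all signalling policies. An explicit toll attains it, even against private signals. When $\mathcal U=\{D\}$, this toll also secures a fraction $4D/(D+1)^2$ of the benefit that optimal signal-aware tolls obtain from any public policy, and the fraction is tight if linear terms are allowed. Finally, on acyclic single-commodity networks, we show that the worst-case harm of public information under any local signal-aware mechanism that leaves zero-latency edges untolled equals that mechanism's price of anarchy.

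## I. Introduction

Drivers learn about accidents and weather within minutes, from services that a road authority does not control. Road prices are usually announced far in advance. This mismatch matters because better informed drivers can create more congestion.

Ferguson, Brown, and Marden [1] showed that incentives can remove this danger. On parallel networks with polynomial latencies, if tolls are optimally redesigned after each public signal, then no signalling policy raises the expected total latency. The toll setter in that result must know everything that the users know, and [1] leaves tolls that ignore the signal, or are only partly informed, to future work.

Such tolls can fail. De Palma and Lindsey [3] showed that information may reduce welfare at a congestible facility under a uniform price, and to our recollection the journal version [2] of [1] also notes that signal-agnostic tolls lose the guarantee. Flat and responsive tolls have been compared numerically [4], [5] and in bottleneck models [6]. The closest positive result we know is due to Colini-Baldeschi, Klimm, and Scarsini [7]. For latencies $b_e+a_ex^D$, they give an optimal fixed toll that depends on neither the demand nor the $a_e$.

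More is known without tolls. On two routes, the sign of the benefit of information is tied to the curvature of the costs [8]. For affine latencies with uncertain offsets and one commodity, full revelation is always the best public policy exactly on series-parallel networks [9]. Optimal signalling is hard to approximate [10], private signals sometimes achieve the optimum [11], and learning about new routes can hurt the users who learn [12].

In this work, we characterize the degrees of uncertainty under which fixed tolls can always make information harmless, and we compute the exact worst-case harm in all other cases. We also prove a converse to the guarantee of [1]: among local signal-aware mechanisms that leave zero-latency edges untolled, only marginal-cost pricing, up to scale, provides it on all acyclic single-commodity networks.

## II. Model

### A. Congestion Games

A directed network has edge set $E$ and finitely many populations of infinitesimal users. Each population has a fixed demand and chooses among the simple paths from its origin to its destination. Let $\mathcal F$ be the polytope of feasible edge flows.

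Fix a finite set $\mathcal D$ of nonnegative integers with $D=\max\mathcal D\ge1$. Given coefficients $\alpha\ge0$, the edge latencies and the total latency are
$$\ell_e(x;\alpha)=\sum_{d\in\mathcal D}\alpha_{e,d}x^d,\qquad L(f;\alpha)=\sum_{e\in E}f_e\,\ell_e(f_e;\alpha).$$
We use $0^0=1$. Unlike [1], we allow any coefficient to vanish.

A *fixed toll* is a vector $\tau\in\mathbb R^E$, and users minimize latency plus toll. A flow $f$ is a *Nash flow* exactly when
$$\sum_e\big(\ell_e(f_e;\alpha)+\tau_e\big)(f_e-g_e)\le0\qquad\text{for all }g\in\mathcal F.\tag{1}$$
Nash flows exist [13]. As in [1], tolls may be negative. On an acyclic network they can be made nonnegative without changing any route choice: add to each edge a large multiple of the difference between the topological ranks of its endpoints.

### B. Information Signalling

The vector $\alpha$ is drawn from a prior with finite mean $\bar\alpha$. For nonempty $\mathcal U\subseteq\mathcal D$, a game has *type* $(\mathcal D,\mathcal U)$ if $\alpha_{e,d}$ is deterministic whenever $d\notin\mathcal U$. The other coefficients may be correlated arbitrarily.

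A *public policy* $\pi$ shows all users a finitely valued signal that is jointly distributed with $\alpha$, as in [14]. Write $\hat\alpha$ for the posterior mean. Latencies are linear in $\alpha$, so a *Bayes-Nash flow* consists of a Nash flow $f$ for $\hat\alpha$ after each signal, and its cost is $\mathbb E\,L(f;\hat\alpha)$. Let $L(\pi,\tau)$ be the largest such cost under $\tau$. Our lower bounds on $L(\pi,\tau)$ hold for the smallest such cost as well.

To cover private signals, call a random flow $f$ a *coarse equilibrium* if
$$\mathbb E\sum_e\big(\ell_e(f_e;\alpha)+\tau_e\big)(f_e-g_e)\le0\qquad\text{for all deterministic }g\in\mathcal F.\tag{2}$$
An equilibrium under any information structure with the common prior satisfies (2), since no user gains by ignoring their signal and committing to one path.

Let $y$ minimize $L(\cdot;\bar\alpha)$ over $\mathcal F$, and put $L^0=L(y;\bar\alpha)$. This is the best cost without information, and fixed tolls attain it. The *benefit* of $\pi$ under a fixed toll, and its benefit under optimal signal-aware tolls, are
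$$B(\pi,\tau)=L^0-L(\pi,\tau),\qquad B^\star(\pi)=L^0-\mathbb E\min_{f\in\mathcal F}L(f;\hat\alpha).$$
The guarantee of [1] is that $B^\star(\pi)\ge0$. We call $\tau$ *safe* if $B(\pi,\tau)\ge0$ for every public policy $\pi$.

### C. Illustrative Example

Two units of traffic use two parallel edges with latencies $x^D+b_e$, where $(b_1,b_2)$ is equally likely to be $(0,2^D)$ or $(2^D,0)$. Without information the zero toll is optimal, and $L^0=2+2^D$. With full information everyone takes the better edge, at total cost $2^{D+1}$.

For $D=1$ the two costs agree. For $D=2$ information raises the cost by a factor $4/3$, as in [9, Example 4]. We will see that $1$ and $4/3$ are exactly the best guarantees that fixed tolls can give over all networks with uncertain offsets and these degrees.

### D. Summary of Contributions

Section III treats fixed tolls. Theorem 1 gives the exact worst-case harm of information for every type. Theorem 2 divides the types into three classes: those where a fixed toll secures a positive share of $B^\star$, those where it secures only safety, and those where safety can be impossible. Section IV treats local signal-aware tolls, and Theorem 3 equates their worst-case harm with their price of anarchy. Section V gives a numerical example. All proofs are in the appendix.

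## III. Signalling & Fixed Incentives

Let $m_d=d^d/(d+1)^{d+1}$. For integers $0\le p<q$, define
$$\beta=\Big(\frac{m_q}{m_p}\Big)^{1/(q-p)},\qquad\lambda=\frac1{1-\beta},\qquad\rho(p,q)=\frac{m_p}{\beta^p(1-\beta)}.$$
For $p=q$, set $\beta=p/(p+1)$, $\lambda=p+1$ and $\rho(p,p)=1$. The number $\rho(0,q)$ is the price of anarchy for polynomials of degree at most $q$ [15]. Polynomials with both a least and a greatest degree were studied in [16].

Given a type $(\mathcal D,\mathcal U)$, let
$$p=\min\mathcal U,\qquad q=\max\{\max\mathcal U,\;D-1\},\qquad\rho=\rho(p,q),$$
and define the fixed toll
$$\tau^y_e=\frac1\lambda\sum_{d\in\mathcal D}\eta_d\,\alpha_{e,d}\,y_e^d,\qquad
\eta_d=\begin{cases}0,&d\in\mathcal U,\\ d+1-\lambda,&d<p,\\ \rho,&d>p,\ d\notin\mathcal U.\end{cases}\tag{3}$$
It uses only the known coefficients and the flow $y$.

**Theorem 1.** *In every game of type $(\mathcal D,\mathcal U)$, every coarse equilibrium $f$ under $\tau^y$ satisfies*
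$$\mathbb E\,L(f;\alpha)\le\rho(p,q)\,L^0.$$
*No fixed toll has a better worst-case guarantee, even against public policies alone. That is, over all games $G$ of this type with $L^0>0$,*
$$\sup_G\ \inf_\tau\ \sup_\pi\ \frac{L(\pi,\tau)}{L^0}=\rho(p,q).\tag{4}$$

In the worst case, then, fixed tolls neutralize the known terms below the uncertain degrees, and they lower the effective degree of the known terms above them by exactly one. For $\mathcal D=\{0,\dots,4\}$ the values are as follows.

| $\mathcal U$ | $\{4\}$ | $\{3\}$ | $\{2\}$ | $\{1\}$ | $\{0\}$ | $\mathcal D$ |
|---|---|---|---|---|---|---|
| Value of (4) | 1 | 1 | 1.015 | 1.098 | 1.896 | 2.151 |

The value is $1$ precisely when $p=q$, which means that $\mathcal U=\{D\}$ or $\mathcal U=\{D-1\}$. The toll is then
$$\tau^y_e=\sum_{d\in\mathcal D}\frac{d-p}{p+1}\,\alpha_{e,d}\,y_e^d.\tag{5}$$

Two special cases of (5) are familiar. For $\mathcal D=\{0,D\}$ and $p=D$, it is the toll of [7], which is optimal in every state. For affine latencies with uncertain offsets, it is the marginal-cost toll frozen at $y$. In that setting, information can hurt on every untolled single-commodity network that is not series-parallel [9], while under (5) it hurts on no network.

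The next theorem shows how much of the value of information a safe toll can retain.

**Theorem 2.** *Consider games of type $(\mathcal D,\mathcal U)$.*

*(a) If $\mathcal U=\{D\}$, then in every game and for every public policy,*
$$B(\pi,\tau^y)\ge\frac{4D}{(D+1)^2}\,B^\star(\pi).$$
*If $1\in\mathcal D$, fixed tolls cannot guarantee a larger fraction.*

*(b) If $\mathcal U=\{D-1\}$, then $\tau^y$ is safe in every game, but fixed tolls cannot guarantee any positive fraction of $B^\star(\pi)$.*

*(c) For every other $\mathcal U$, there are a game and a policy $\pi$ such that $B(\pi,\tau)<0$ for every fixed toll $\tau$.*

*All three negative statements hold on parallel networks with finitely many states and full revelation, even if the toll is designed for that policy.*

For example, with quartic latencies and uncertain leading coefficients, a single toll obtains at least 64% of the signal-aware benefit for all public policies at once.

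The positive statements extend to partly informed toll setters. Suppose the setter sees a signal that determines the coefficients outside $\mathcal U$, and users see at least this signal. Apply the theorems conditionally on it. The conditional values of $L^0$ average to at most $L^0$, so the same guarantees follow.

The proofs rest on four lemmas. The first describes the constants in terms of
$$g_d(u)=u^{d+1}-\lambda u^d(u-1)=\lambda u^d(1-\beta u).$$

**Lemma 1.** *We have $\lambda\ge p+1$, and $g_d(u)\le\rho$ for all $u\ge0$ and $p\le d\le q$. If $p<q$, then $\rho>1$ and there are $0\le s<1<t$, with $s>0$ unless $p=0$, such that*
$$\frac{t^{q+1}+ws^{p+1}}{1+w}=\rho,\qquad\text{where }w=\frac{t^q(t-1)}{s^p(1-s)}.\tag{6}$$

The upper bound follows the variational-inequality and smoothness method of [17], [18], with the toll supplying an additional linear term.

**Lemma 2.** *For every $f\in\mathcal F$ and every $\alpha\ge0$ that agrees with the known coefficients,*
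$$L(f;\alpha)\le\rho L(y;\alpha)+\lambda\sum_e\big(\ell_e(f_e;\alpha)+\tau^y_e\big)(f_e-y_e).$$

The lower bounds must defeat every toll, including tolls that treat identical routes differently.

**Lemma 3.** *Let $p<q$ and $R<\rho$.*

*(a) If $q\in\mathcal U$, there is a game of type $(\mathcal D,\mathcal U)$ on a parallel network, with finitely many states, in which full revelation costs more than $RL^0$ under every fixed toll.*

*(b) If $q=D-1$, there is a game of type $(\mathcal D,\mathcal U)$ with independent coefficients in which, for every fixed toll $\tau$, some public policy has $L(\pi,\tau)>RL^0$.*

The last lemma yields the fraction in Theorem 2(a).

**Lemma 4.** *Let $\theta=4D/(D+1)^2$, let $d\in\{0,\dots,D\}$, and let $x,y,z\ge0$ be scalars. With $\sigma=(D+1)x^d-(D-d)y^d$,*
$$x^{d+1}-\theta z^{d+1}-(1-\theta)y^{d+1}\le\sigma\,\big(x-\theta z-(1-\theta)y\big).$$

## IV. Signalling & Local Incentives

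We now let tolls react to the signal, and ask whether a mechanism can be safe without being fully optimal.

A *local mechanism* $T$ assigns a flow-dependent toll $T(\ell)$ to each latency function $\ell$ with degrees in $\mathcal D$. We require that $T(0)=0$ and that each perceived cost $J_\ell=\ell+T(\ell)$ is continuous and nondecreasing. The dependence on $\ell$ is otherwise arbitrary. After a signal, $T$ is applied to the posterior mean latency of each edge. Without a signal, it is applied to the prior mean.

Networks in this section are acyclic, with one origin and one destination. We define two quantities, each equal to $\infty$ if no finite constant works.

- $\mathrm{PoA}(T)$ is the least $R$ such that, in every deterministic game, every Nash flow under $T$ costs at most $R$ times the optimum.
- $\mathrm{Harm}(T)$ is the least $R$ such that, for every game and public policy, every Bayes-Nash flow under $T$ costs at most $R$ times as much as any uninformed Nash flow under $T$.

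**Theorem 3.** *On this class of networks, every local mechanism satisfies*
$$\mathrm{Harm}(T)=\mathrm{PoA}(T).$$
*Moreover, $\mathrm{Harm}(T)=1$ if and only if there is a constant $\kappa>0$ such that $J_\ell(x)=\kappa\big(\ell(x)+x\ell'(x)\big)$ for all $\ell$ and $x$.*

Thus any inefficiency that a local mechanism tolerates can be triggered by information. Brown and Marden [19] obtained a related characterization for a different requirement, namely that tolls never perform worse than no tolls.

The main step hides the identity of each road, so that uninformed users follow a flow of our choosing.

**Lemma 5.** *Let $x$ be a Nash flow under $T$ in a deterministic game with total latency $L$. Let $y$ be a flow that is positive on every edge and is the average of a finite list of single-path flows. Then there are $K>0$ and a Bayesian game with an uninformed Nash flow of cost $KL(y)$ and a fully informed Bayes-Nash flow of cost $KL(x)$, both under $T$.*

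## V. Numerical Example

Consider the Braess network with demand $3/4$. One outer path has latencies $x$ and then $1$, and the other has $1$ and then $x$. A bridge joining the two linear edges has latency $ax^2$, where $a$ is equally likely to be $0$ or $192$. This game has type $(\{0,1,2\},\{2\})$.

With bridge flow $z$ and equally loaded outer paths,
$$L=\tfrac{33}{32}-\tfrac z4+\tfrac{z^2}2+az^3.$$
The uninformed optimum has $z=1/36$. The toll (5) is equivalent to a single charge of $29/54$ on the bridge, under which the equilibrium solves $\hat az^2+z/2=19/216$.

| Expected total latency | No signal | Full revelation |
|---|---|---|
| No toll | 1.06055 | 1.08858 |
| Fixed toll (5) | 1.02675 | 1.01536 |
| Optimal signal-aware toll | 1.02675 | 1.01399 |

Revealing the state is harmful without tolls. With the fixed toll, it yields about 89.2% of the signal-aware benefit, against the guarantee of $8/9\approx88.9\%$.

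## VI. Conclusion

For polynomial latencies, fixed tolls can always make information harmless exactly when the uncertainty lies in just one of the degrees $D$ and $D-1$. In all other cases, (4) gives the worst-case harm that the best fixed toll must accept.

One quantitative question remains. When $\max\mathcal U<D-1$, our matching lower bound chooses the policy after the toll, and for $p>0$ it uses several origins. Theorem 2(c) shows that knowing the policy in advance does not restore safety, but we have not determined the exact ratio in that case.

## Appendix

### Proof of Lemma 1

On $u\ge0$, the function $u^d(1-u)$ has maximum $m_d$, attained only at $d/(d+1)$. Hence, when $\beta>0$, the function $g_d$ has maximum $\lambda m_d\beta^{-d}$, attained only at $d/((d+1)\beta)$. For $d=p=q\ge1$ this maximum is $1$. For $p=q=0$ we have $g_0\equiv1$.

Let $p<q$. Evaluating $u^q(1-u)$ at $p/(p+1)$, and $u^p(1-u)$ at $q/(q+1)$, gives
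$$\frac p{p+1}<\beta<\frac q{q+1}.$$
So $\lambda>p+1$, and the maximizers $s$ of $g_p$ and $t$ of $g_q$ satisfy $s<1<t$. By the choice of $\beta$, both maxima equal $\rho$, and $\rho>g_p(1)=1$.

For $p\le d\le q$, the number $g_d(u)$ lies between $g_p(u)$ and $g_q(u)$, so it is at most $\rho$. Finally,
$$t^{q+1}=\rho+\lambda t^q(t-1),\qquad s^{p+1}=\rho-\lambda s^p(1-s).$$
Adding $w$ times the second identity to the first gives (6). ∎

### Proof of Lemma 2

We claim that $g_d(u)\le\rho+\eta_d(u-1)$ for all $u\ge0$ and $d\in\mathcal D$.

- If $d\in\mathcal U$, this is Lemma 1.
- If $d>p$ and $d\notin\mathcal U$, then $p\le d-1\le q$, so $g_d(u)=u\,g_{d-1}(u)\le\rho u$.
- If $d<p$, write
$$g_d(u)=\big[(d+1)u^d-du^{d+1}\big]-(\lambda-d-1)\,u^d(u-1).$$
The bracket is at most $1\le\rho$ by the AM–GM inequality. Also $\lambda>d+1$ and $u^d(u-1)\ge u-1$.

This proves the claim. Substituting $u=f_e/y_e$ and multiplying by $y_e^{d+1}$ gives
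$$f_e^{d+1}\le\rho\,y_e^{d+1}+(\lambda f_e^d+\eta_dy_e^d)(f_e-y_e),$$
which extends to $y_e=0$ by continuity. Multiply by $\alpha_{e,d}$ and sum over $e$ and $d$. ∎

### Proof of Lemma 3(a)

Replace $s,t$ by nearby rationals with $0<s<1<t$, so that the left side of (6) has a value $R'>R$. Choose positive integers $n<N$ with $nt+(N-n)s=N$, and put $a=t^q/s^p$. Then $(N-n)a=nw$, and so
$$\frac{Nt^q}{n+(N-n)a}=R'.$$

Take $N$ parallel edges and demand $N$. Fix $M>\max\{N^q,aN^p\}$ and an integer $k>N$. Nature draws a scale $\sigma\in\{M^2,M^4,\dots,M^{2k}\}$ with probability proportional to $1/\sigma$. Independently, it draws a uniformly random set of $n$ edges. These edges have latency $\sigma x^q$, and the others have latency $\sigma ax^p$. The mean network is symmetric, so $L^0=(n+(N-n)a)\,\mathbb E\sigma$.

Fix any toll, shifted so that its smallest entry is $0$. Call $\sigma$ *good* if no entry lies in $(\sigma/M,\sigma M]$. These intervals are disjoint, so at least $k-N$ scales are good.

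Consider a revealed state with a good scale, and let $\Lambda$ be the common perceived cost of the used edges. The untolled edge shows that $\Lambda<\sigma M$. Hence every used edge has toll at most $\sigma/M$. Since $nt+(N-n)s=N$, either an edge of the first kind carries at least $t$, or an edge of the second kind carries at least $s$. In both cases $\Lambda\ge\sigma t^q$. The total latency is therefore at least $N\sigma(t^q-1/M)$.

Each scale contributes equally to $\mathbb E\sigma$. The ratio of the informed cost to $L^0$ is thus at least $(1-N/k)(1-1/M)R'$, which exceeds $R$ for large $k$ and $M$. ∎

### Proof of Lemma 3(b)

Here $D=q+1\ge2$. Take $s,t,w$ from Lemma 1, and put
$$\gamma=\frac s{1-s},\qquad b=t^q(t-1),\qquad h=b^{1/D},\qquad\bar a=\frac b{\gamma^p}.$$

*The game.* A demand $N$ chooses among $N$ disjoint routes of two edges each. Route $i$ has latency $x^D$ on its first edge and $a_ix^p$ on its second. A further demand $\gamma$ enters at the middle node of each route and uses only its second edge. This demand is absent if $p=0$.

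The $a_i$ are independent, have mean $\bar a$, and take values in $\{0,M\}$, where $M=(N+h)^D/\gamma^p$. With through flow $x$, route $i$ contributes $x^{D+1}+a_i(x+\gamma)^{p+1}$ to the total latency. By symmetry and convexity,
$$L^0=N\big(1+\bar a(1+\gamma)^{p+1}\big)=N(1+w).$$
Note also that $\bar a\gamma^{p+1}=ws^{p+1}$.

*The policy.* Define $F(z)=z-bz^{1-D}$ for $z\ge h$, and $F(z)=0$ for $0\le z\le h$. Then $F$ is continuous and $0\le z-F(z)\le h$.

Fix $\varepsilon\in(0,1)$ and $N>h/\varepsilon$. Given any toll, let $\tau_i$ be its total on route $i$. By continuity, there is a $\Lambda$ such that the numbers $z_i=\max\{\Lambda-\tau_i,0\}^{1/D}$ satisfy
$$\sum_iF(z_i)=(1-\varepsilon)N.$$
In particular, $z_i\le N+h$.

The signal labels each route *clear* or *slow*, independently across routes. If $z_i\le h$, the route is always labelled slow. Otherwise it is labelled slow whenever $a_i=M$, and sometimes when $a_i=0$, so that the total probability of this label is $b/z_i^D$. This is possible because
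$$\mathbb P(a_i=M)=b/(N+h)^D\le b/z_i^D\le1.$$
A clear route has $\hat a_i=0$, and a slow route has $\hat a_i\gamma^p=\max\{b,z_i^D\}$.

*The equilibrium.* Let $X_i=z_i$ on clear routes and $X_i=0$ on slow routes. At through flow $X_i$, the perceived cost of route $i$ is at least $\Lambda$, with equality if $X_i>0$.

On the event $A=\{\sum_iX_i\le N\}$, the Nash through flows satisfy $f_i\ge X_i$ for every $i$. Indeed, if $f_i<X_i$, then $f_j>X_j$ for some $j$. Route costs are strictly increasing, so the used route $j$ would cost more than $\Lambda$ while route $i$ costs less, a contradiction.

By construction, $\mathbb EX_i=F(z_i)$ and $X_i-\mathbb EX_i\le h$. Also $\operatorname{Var}X_i\le h^2$, since $bz_i^{2-D}\le h^2$ for $z_i>h$. Apply Chebyshev's inequality to the routes other than $i$. Conditionally on the label of route $i$, the event $A$ has probability at least $1-\delta_N$, where $\delta_N=Nh^2/(\varepsilon N-h)^2$. Therefore
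$$L(\pi,\tau)\ge\sum_i\mathbb E\big[\mathbf 1_A\,(X_i^{D+1}+\hat a_i\gamma^{p+1})\big]\ge(1-\delta_N)\sum_i\big(z_i^DF(z_i)+ws^{p+1}\big).$$

*Averaging over routes.* On $[h,\infty)$, the function $F$ is increasing and concave, so its inverse $Z$ is increasing and convex. Hence $\Psi(u)=uZ(u)^D$ is convex on $u\ge0$. Since $z_i^DF(z_i)=\Psi(F(z_i))$, Jensen's inequality gives, for $N$ large enough that $\delta_N<1$,
$$\frac{L(\pi,\tau)}{L^0}\ge(1-\delta_N)\,\frac{\Psi(1-\varepsilon)+ws^{p+1}}{1+w}.$$
This bound does not depend on $\tau$. We have $t>h$ and $F(t)=1$, so $\Psi(1)=t^{q+1}$. By (6), the bound exceeds $R$ if we take $\varepsilon$ small and then $N$ large. ∎

**Remark 1.** Policies in [1] partition the support of the prior and do not randomize. The construction above can be put in that form. Add an edge with latency $\xi x^p$ that all through traffic must cross first, where $\xi$ is independent and uniform on $[0,\delta]$. This changes no route choice and changes costs by at most $\delta N^{p+1}$. The value of $\xi$ supplies the randomness.

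### Proof of Theorem 1

Take expectations in Lemma 2 and apply (2) with $g=y$. This gives the upper bound. If $p=q$, the empty signal shows that the left side of (4) is at least $1$. If $p<q$, then $q\in\mathcal U$ or $q=D-1$, and Lemma 3 gives the lower bound. ∎

### Proof of Lemma 4

For $d=0$ the claim is an equality, and for $d=D$ it follows from convexity. Let $1\le d<D$. Put $\psi(v)=v^{d+1}-\sigma v$ and $\psi_*=\min_{v\ge0}\psi(v)$. It suffices to prove
$$\psi(x)-\psi_*\le(1-\theta)\big(\psi(y)-\psi_*\big),\qquad\text{where }1-\theta=\Big(\frac{D-1}{D+1}\Big)^2.\tag{7}$$

*Case $\sigma\ge0$.* We have $\psi'(y)=(D+1)(y^d-x^d)$ and $\psi'(x)=c\,\psi'(y)$, where $c=(D-d)/(D+1)$. The derivative $\psi'$ vanishes at the minimizer. Integrating from there, with $\psi'$ as the variable, gives $\psi(v)-\psi_*=I(\psi'(v))$. Here $I(0)=0$, and for nonzero $\xi\ge-\sigma$,
$$I(\xi)=\frac{\xi^2}{d(d+1)^{1/d}}\int_0^1u\,(\sigma+u\xi)^{1/d-1}\,du.$$
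Since $\sigma+cu\xi\ge c(\sigma+u\xi)$ and $1/d-1\le0$, we get $I(c\xi)\le c^{1+1/d}I(\xi)$.

Bernoulli's inequality gives $c\le\big(\frac{D-1}{D+1}\big)^{(d+1)/2}$. Since $(d+1)^2/(2d)\ge2$, it follows that $c^{1+1/d}\le1-\theta$. This proves (7).

*Case $\sigma<0$.* Now $x<y$ and $\psi_*=0$. By homogeneity, assume $y=1$. Let $\Delta=1-x^d$. Then
$$\psi(1)=(D+1)\Delta-d>1,\qquad\psi(x)=x\big(\psi(1)-\Delta\big),\qquad x\le1-\Delta/d.$$
Put $v=\psi(1)/d>0$, so that $\Delta/d=(v+1)/(D+1)$. Then
$$\frac{\psi(x)}{\psi(1)}\le\Big(1-\frac{v+1}{D+1}\Big)\Big(1-\frac{v+1}{(D+1)v}\Big)=\frac{D^2+1-D(v+1/v)}{(D+1)^2}\le1-\theta.\qquad∎$$

### Proof of Theorem 2

*The guarantee in (a).* Fix a signal. Let $f$ be a Nash flow under (5), and let $z$ be optimal for $\hat\alpha$. Apply Lemma 4 to $(f_e,y_e,z_e)$, multiply by $\hat\alpha_{e,d}$, and sum. With $g=\theta z+(1-\theta)y\in\mathcal F$, this gives
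$$L(f;\hat\alpha)-\theta L(z;\hat\alpha)-(1-\theta)L(y;\hat\alpha)\le(D+1)\sum_e\big(\ell_e(f_e;\hat\alpha)+\tau^y_e\big)(f_e-g_e).$$
The right side is nonpositive by (1). Taking expectations yields $B(\pi,\tau^y)\ge\theta B^\star(\pi)$.

*Tightness in (a).* For $D=1$ we have $\theta=1$, and $B\le B^\star$ always. Let $D\ge2$. Two units of traffic use two parallel edges with latencies $x+a_ex^D$. The pair $(a_1,a_2)$ is equally likely to be $(\varepsilon,0)$ or $(0,\varepsilon)$, and it is revealed. Then $L^0=2+\varepsilon$.

If the perturbed edge carries $1-u$, the cost is $2+2u^2+\varepsilon(1-u)^{D+1}$. Choosing $u=(D+1)\varepsilon/4$ shows that
$$B^\star\ge(D+1)^2\varepsilon^2/8-O(\varepsilon^3).$$
Under any fixed toll, let $u_1,u_2$ be the equilibrium values of $u$ in the two states. Bernoulli's inequality gives
$$B\le\tfrac12(D+1)\varepsilon(u_1+u_2)-u_1^2-u_2^2.$$
If $B>0$, this forces $|u_j|\le(D+1)\varepsilon$, so both edges are used in both states when $\varepsilon$ is small. Adding the two indifference conditions cancels the toll and leaves
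$$2(u_1+u_2)=\varepsilon\big[(1-u_1)^D+(1-u_2)^D\big].$$
Thus $u_1+u_2=\varepsilon+O(\varepsilon^2)$. Using $u_1^2+u_2^2\ge(u_1+u_2)^2/2$, we obtain $B\le D\varepsilon^2/2+O(\varepsilon^3)$, uniformly in the toll. Hence $\sup_\tau B/B^\star\le\theta+O(\varepsilon)$.

*Parts (b) and (c).* Safety in (b) follows from Theorem 1. If $|\mathcal U|\ge2$, apply Lemma 3(a) with $R=1$ to the type $(\mathcal U,\mathcal U)$, whose games also have type $(\mathcal D,\mathcal U)$. It remains to prove the negative statements for $\mathcal U=\{p\}$ with $p<D$.

Take two parallel edges with latencies $x^D$ and $ax^p$, and demand $r>1$. Let $\kappa=(D-p)/(p+1)$. The revealed coefficient is $a_0=(1+\kappa)/(r-1)^p$ with probability $1-\varepsilon$, and $a_1=\kappa/r^p$ with probability $\varepsilon$. With flow $u$ on the first edge, the cost in state $j$ is
$$C_j(u)=u^{D+1}+a_j(r-u)^{p+1}.$$
The function $C_0$ is strictly convex and is minimized at $1$. Put $\Gamma(u)=C_1(1)-C_1(u)$. For each fixed $u$,
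$$\Gamma(u)\longrightarrow1-u^{D+1}+(D-p)(u-1)\qquad\text{as }r\to\infty.\tag{8}$$

Let $\tau$ be the first edge's toll minus the second's. The Nash flows $u_j(\tau)$ are unique, continuous and nonincreasing. Moreover, $u_0(\tau)=1$ exactly when $\tau=\kappa$, and $u_1(\kappa)=0$. Since $L^0\le(1-\varepsilon)C_0(1)+\varepsilon C_1(1)$,
$$B\le-(1-\varepsilon)\big[C_0(u_0(\tau))-C_0(1)\big]+\varepsilon\,\Gamma(u_1(\tau)).$$
The bracket is nonnegative, and it is bounded away from zero outside any neighborhood of $\kappa$. The function $\Gamma$ is continuous on $[0,r]$. For fixed $r$ it follows that
$$\limsup_{\varepsilon\to0}\ \sup_\tau B/\varepsilon\le\Gamma(0).$$

If $D\ge p+2$, then (8) gives $\Gamma(0)<0$ for large $r$, which proves (c).

If $D=p+1$, then (8) gives $\Gamma(0)\to0$ and $\Gamma(1/2)\to\frac12-2^{-D-1}>0$. For fixed $r$, the uninformed optimum $y^\varepsilon$ tends to $1$ as $\varepsilon\to0$, and $B^\star\ge\varepsilon[C_1(y^\varepsilon)-C_1(1/2)]$. Hence $\liminf_{\varepsilon\to0}B^\star/\varepsilon\ge\Gamma(1/2)$. Taking $r$ large and then $\varepsilon$ small proves (b). ∎

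### Proof of Lemma 5

Insert edges of zero latency so that the network is layered, with every path using one edge from each layer. Since $T(0)=0$, this changes no cost. Let $r$ be the demand, and write $y=(r/m)\sum_{i=1}^m\mathbf 1_{P_i}$ for paths $P_1,\dots,P_m$.

*The network.* Form a layered graph $H$ whose nodes and edges are $m$-tuples of original nodes and edges. It is the union of the paths $(P_{\phi(1)},\dots,P_{\phi(m)})$ over all permutations $\phi$. It has one origin and one destination. In each layer, its edges are all the rearrangements of a single tuple, and the same holds for its nodes.

Let $N_j$ be the number of edges in layer $j$ of $H$. For an original edge $e$ of that layer and any index $i$, exactly $n_e=N_jy_e/r$ of them have $i$th coordinate $e$. Let $K$ be a common multiple of the positive integers $n_e$.

Replace each edge in layer $j$ of $H$ by a chain of *bundles*, one for each original edge $e$ of that layer. Bundle $e$ consists of $K/n_e$ parallel links. Set the demand to $Kr$.

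*The prior.* The state $i$ is uniform on $\{1,\dots,m\}$. In state $i$, bundle $e$ is *active* on those edges of $H$ whose $i$th coordinate is $e$. Links in an active bundle $e$ have latency $\ell_e$, and all other links have latency $0$. In every state there are exactly $K$ active links for each $e$.

*No information.* Every link in a bundle $e$ has mean latency $(y_e/r)\ell_e$. Spread the demand evenly over the $m!$ defining paths, and evenly within bundles. Each edge in layer $j$ of $H$ then carries $Kr/N_j$, so each link in a bundle $e$ carries $y_e$. All paths have the same perceived cost, so this is a Nash flow. Its total latency is $KL(y)$ in every state.

*Full information.* In state $i$, put flow $Kx_e/n_e$ on each edge of $H$ with $i$th coordinate $e$, and split it evenly within bundles.

To check conservation, fix an original node $v$. The coordinate permutations that fix $i$ preserve this assignment and act transitively on the nodes of $H$ with $i$th coordinate $v$. These nodes therefore have equal net outflows, whose sum is $K$ times the net outflow of $x$ at $v$. So the assignment is a feasible flow of value $Kr$.

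Each active link for $e$ carries $x_e$, and inactive links have perceived cost $0$. Every path thus has the perceived cost of its $i$th projection under $x$. This is at least $\Lambda$, the equilibrium path cost of $x$. The total perceived cost is $K\sum_ex_eJ_{\ell_e}(x_e)=Kr\Lambda$, so all used paths cost exactly $\Lambda$. The flow is therefore a Nash flow, and its total latency is $KL(x)$. ∎

### Proof of Theorem 3

Suppose that $\mathrm{PoA}(T)$ is finite. For a Bayes-Nash flow $f$ and an uninformed flow $f^0$,
$$\mathbb E\,L(f;\hat\alpha)\le\mathrm{PoA}(T)\,\mathbb E\,L(f^0;\hat\alpha)=\mathrm{PoA}(T)\,L(f^0;\bar\alpha).$$
Hence $\mathrm{Harm}(T)\le\mathrm{PoA}(T)$. This direction uses the same reasoning as [10, Theorem 5.4].

Conversely, let $R<\mathrm{PoA}(T)$. Some deterministic game has a Nash flow $x$ and a feasible flow $y$ with $L(x)>RL(y)$. Delete the edges that lie on no path, and perturb $y$ so that every path carries a positive rational fraction of the demand. The strict inequality survives, and Lemma 5 gives $\mathrm{Harm}(T)>R$.

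For the characterization, put $\nu_\ell(x)=\ell(x)+x\ell'(x)$. If $J_\ell=\kappa\nu_\ell$ with $\kappa>0$, the Nash conditions are the optimality conditions for the convex function $L$. So $\mathrm{PoA}(T)=1$.

Now assume that $\mathrm{PoA}(T)=1$. Take nonzero latencies $\ell,k$, numbers $u,v>0$, and integers $i\ge0$ and $j\ge1$ with $i\nu_\ell(u)<j\nu_k(v)$. Route demand $u+v$ over two disjoint paths. The first consists of $i$ copies of $\ell$, or one zero edge if $i=0$. The second consists of $j$ copies of $k$.

The total latency is convex in the flow on the first path, and its derivative at $u$ is negative. So no flow with at most $u$ on that path is optimal. If $iJ_\ell(u)\ge jJ_k(v)$, continuity would give a Nash flow of exactly that kind. Therefore $iJ_\ell(u)<jJ_k(v)$.

Taking $i=0$ gives $J_k(v)>0$. Letting $i/j$ increase to $\nu_k(v)/\nu_\ell(u)$ gives
$$\frac{J_\ell(u)}{\nu_\ell(u)}\le\frac{J_k(v)}{\nu_k(v)}.$$
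By symmetry, all these ratios equal one constant $\kappa>0$. Continuity covers zero flow, and $T(0)=0$ covers the zero latency. ∎
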